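\documentclass{amsart}

\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A short proof for the price of envy-freeness with few indivisible items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
  Suppose that $m\ge n$ indivisible items are divided among $n$ agents with non-negative additive utilities normalized to one, and that an
  envy-free allocation exists. Kurz showed that the price of envy-freeness is $\frac12\sqrt{n}+\Theta(1)$ for $m=n$ and $\Theta(\sqrt{n})$ for
  $m=n+\Theta(\sqrt{n})$. We obtain both upper bounds from a single application of the inequality of arithmetic and geometric means, without
  any analysis of worst case instances. For $m=n$ the price turns out to be $\frac12\sqrt{n}+\frac14+O(1/\sqrt{n})$. The same inequality and
  one further example show that it is $\Theta(\min\{n,\sqrt{m}\})$ for all $m\ge n$, which answers a question of Kurz.
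\end{abstract}

\maketitle

\section{Introduction}

The price of fairness, introduced in \cite{bertsimas2011price,caragiannis2012efficiency}, compares the best welfare of an arbitrary allocation
with the best welfare of a fair one. We consider envy-free allocations of $m$ indivisible items among $n\le m$ agents with normalized additive
utilities. If $m$ is unrestricted, then the price is linear in $n$, see \cite{caragiannis2012efficiency}. Kurz \cite{kurz2014price} proved that
it is $\frac12\sqrt{n}+\Theta(1)$ for $m=n$. His upper bound normalizes a worst case instance by four exchange lemmas and then maximizes a
rational function. A separate reduction to $m=n$ gives the order $\sqrt{n}$ for $m=n+\Theta(\sqrt{n})$.

Here all of these steps are replaced by one inequality per agent, which is then summed over the agents, see Lemma~\ref{lem_upper}. It holds for
every instance and every $m$, and it is sharp if $m=n$ is a square. Together with a variant of Kurz's example it gives both of his theorems with
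smaller error terms. With a second example, which is not needed for these theorems, we also find the order of the price for all $m\ge n$.

The closest bounds we know come from other models. For compact convex utility sets with equal maximum achievable utilities, Bertsimas et al.\
\cite{bertsimas2011price} showed that the proportionally fair solution retains a fraction of at least $(2\sqrt{n}-1)/n$ of the optimal welfare.
Their argument passes through a fractional knapsack problem and a non-linear program; for a refinement see \cite{cao2023tight}. Our constant
for $m=n$ is theirs, and this case can also be deduced from their theorem, since an envy-free allocation is then proportionally fair among all
fractional allocations. Upper bounds of the form $\frac12\sqrt{n}+1-o(1)$ are known for connected pieces of a cake \cite{aumann2015efficiency}
and for contiguous blocks of items \cite{suksompong2019fairly}. The latter also applies to our case $m=n$ after suitably ordering the items.
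None of these results is used below.

\section{Basic notation and definitions}

We keep the notation of \cite{kurz2014price}. The agents are $1,\dots,n$ and the set of items is $\mathcal{I}=\{1,\dots,m\}$, where $m\ge n\ge 1$.
Agent $j$ values subsets of $\mathcal{I}$ by a non-negative additive function $u_j$ with $u_j(\mathcal{I})=1$. An allocation is a partition
$\mathcal{A}=(A_1,\dots,A_n)$ of $\mathcal{I}$ into possibly empty bundles, and its welfare is $u(\mathcal{A})=\sum_{j=1}^n u_j(A_j)$. It is
envy-free if $u_j(A_j)\ge u_j(A_{j'})$ for all $j,j'$. Let $\mathcal{A}^\star$ be an allocation of maximum welfare and $\mathcal{A}^\star_f$
be one of maximum welfare among the envy-free allocations. The price $p_{envy}(n,m)$ is the supremum of
$u(\mathcal{A}^\star)/u(\mathcal{A}^\star_f)$ over all instances with $n$ agents and $m$ items that admit an envy-free allocation.

The $n$ bundles of an allocation have total value one for agent $j$, and every item lies in one of them. So every envy-free allocation satisfies
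\begin{equation}\label{eq_ef}
  u_j(A_j)\ge\frac1n\qquad\text{and}\qquad u_j(A_j)\ge u_j(\{i\})\quad\text{for all } i\in\mathcal{I}.
\end{equation}
The upper bounds use nothing else about envy-freeness.

\section{One item per agent}

We state the upper bound for general $m$, since the proof is the same.

\begin{lemma}\label{lem_upper}
  If $\mathcal{A}$ is an envy-free allocation and $\mathcal{B}$ is any allocation, then
  $$
    u(\mathcal{A})\ge\left(\frac{2}{\sqrt{m}}-\frac1n\right)u(\mathcal{B}).
  $$
\end{lemma}
\begin{proof}
  Write $a_j=u_j(A_j)$, $b_j=u_j(B_j)$, and $k_j=|B_j|$. We have $b_j\le 1$, and (\ref{eq_ef}) gives $a_j\ge\frac1n$ and $a_jk_j\ge b_j$.
  By the inequality of arithmetic and geometric means, $a_jb_j+k_j/m\ge 2\sqrt{a_jk_jb_j/m}\ge 2b_j/\sqrt{m}$. Hence
  $$
    a_j-\frac1n+\frac{k_j}{m}\;\ge\; b_j\left(a_j-\frac1n\right)+\frac{k_j}{m}\;\ge\;\left(\frac{2}{\sqrt{m}}-\frac1n\right)b_j.
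  $$
  Now sum over $j$. The terms $\frac1n$ and $\frac{k_j}{m}$ on the left both add up to one and cancel.
\end{proof}

For the lower bound we take the example of \cite[Lemma 3.6]{kurz2014price} and choose its blocks so that they cover all items, as is also done
in \cite[Theorem 3.1]{bei2021price}.

\begin{lemma}\label{lem_lower}
  With $q=\lfloor\sqrt{n}\rfloor$ we have
  $$
    \frac{1}{p_{envy}(n,n)}\le\frac{2}{\sqrt{n}}-\frac1n+\frac{1}{qn}.
  $$
  If $n$ is a square, then the last summand can be omitted.
\end{lemma}
\begin{proof}
  Split the $n$ items into $d$ blocks of sizes $k_1,\dots,k_d\in\{q,q+1\}$. This is possible with $d=q$ if $n\le q^2+q$ and with $d=q+1$
  otherwise. Agent $j\le d$ values each item of block $j$ at $1/k_j$ and all others at zero. The remaining agents value every item at $1/n$.
  Handing out the blocks shows $u(\mathcal{A}^\star)\ge d$.

  Giving each agent $j\le d$ one item of block $j$, and each other agent one of the remaining items, is envy-free. By (\ref{eq_ef}) every
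  envy-free allocation gives exactly one item to each agent. Using $\sum_j k_j=n$ we get
  $$
    u(\mathcal{A}^\star_f)=\sum_{j=1}^d\frac1{k_j}+\frac{n-d}{n}
    =\sum_{j=1}^d\left(\frac1{k_j}+\frac{k_j}{n}-\frac1n\right)
    =\sum_{j=1}^d\left(\frac{2}{\sqrt{n}}-\frac1n+\frac{(k_j-\sqrt{n})^2}{k_jn}\right).
  $$
  The last fraction is at most $\frac{1}{qn}$, and it vanishes if $n$ is a square. Dividing by $d$ gives the claim.
\end{proof}

\begin{theorem}\label{thm_main}
  For all $n\ge 1$ we have
  $$
    \frac{\sqrt{n}}{2}\le p_{envy}(n,n)\le\frac{n}{2\sqrt{n}-1}\le\frac{\sqrt{n}}{2}+\frac12,
  $$
  with equality in the middle if $n$ is a square. Moreover, $p_{envy}(n,n)=\frac12\sqrt{n}+\frac14+O(1/\sqrt{n})$.
\end{theorem}
\begin{proof}
  Put $p=p_{envy}(n,n)$ and $P=\frac{n}{2\sqrt{n}-1}=\frac{\sqrt{n}}{2}+\frac14+\frac{1}{8\sqrt{n}-4}$. The two lemmas say that
  $\frac1P\le\frac1p\le\frac1P+\frac1{qn}$, with $p=P$ for squares. Since $\frac1P+\frac1{qn}\le\frac{2}{\sqrt{n}}$, the stated
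  inequalities follow. Finally, $p\le P\le\sqrt{n}$ gives $0\le P-p\le\frac{pP}{qn}\le\frac1q$.
\end{proof}

In particular $p_{envy}(n,n)=\frac12\sqrt{n}+\Theta(1)$. For $n=4$ and $n=9$ we recover the values $\frac43$ and $\frac95$, which were found by
integer programming in \cite{kurz2014price}.

\section{Bounds for more items than agents}

No reduction to the case $m=n$ is needed for the upper bound. The next statement contains \cite[Theorem 4.1]{kurz2014price}.

\begin{theorem}\label{thm_more}
  If $n\le m\le n^2$, then
  $$
    \frac{\sqrt{n}}{2}\le p_{envy}(n,m)\le\frac{\sqrt{m}}{2}+\frac{m}{2n}.
  $$
  In particular, $p_{envy}(n,m)=\frac12\sqrt{n}+O(1)$ for $n\le m\le n+O(\sqrt{n})$.
\end{theorem}
\begin{proof}
  Adding items that are worthless to all agents affects neither envy nor welfare, so the lower bound follows from Theorem~\ref{thm_main}.
  With $t=\frac{\sqrt{m}}{2n}\le\frac12$, Lemma~\ref{lem_upper} gives
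  $p_{envy}(n,m)\le\frac{\sqrt{m}}{2(1-t)}\le\frac{\sqrt{m}}{2}(1+2t)$, which is the upper bound.
\end{proof}

This completes the proof of Kurz's theorems. To see that $\sqrt{m}$ is the right order up to $m=n^2$, we modify the block example. One valuable
item will force the agents without a block to take almost everything.

\begin{lemma}\label{lem_grid}
  If $d$ is an integer with $0\le d\le\min\{\sqrt{m},n/2\}$, then $p_{envy}(n,m)\ge d/2$.
\end{lemma}
\begin{proof}
  Since the price is at least one, we may assume $d\ge 3$. Arrange $d^2$ of the items in a $d\times d$ grid. Agent $j\le d$ values each item
  of row $j$ at $1/d$ and all others at zero, so that $u(\mathcal{A}^\star)\ge d$. Let $A_j$ consist of the first item of row $j$.

  Partition the $m-d$ items outside the first column into non-empty sets $A_{d+1},\dots,A_n$ such that $|A_n|=1$ and no set contains two items
  of the same row. To do so, take the columns $2,\dots,d$, add the items outside the grid to column $d$, and split off one item of column $2$.
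  These $d$ sets can be refined to $n-d$ sets, because $d\le n-d\le m-d$. All agents $j>d$ have the same utility function $v$. It is zero on the
  first column and spreads the value $\frac1{n-d}$ evenly over each of $A_{d+1},\dots,A_n$. Then $(A_1,\dots,A_n)$ is envy-free.

  Now consider any envy-free allocation. As $A_n$ is a single item, (\ref{eq_ef}) shows that each of the $n-d$ agents $j>d$ receives utility at
  least $\frac{1}{n-d}$. Thus their total utility is exactly one, and they hold every item of positive $v$-value. Only the first column can
  remain for the agents $j\le d$, who receive at most $1/d$ each. Hence $u(\mathcal{A}^\star_f)\le 2$.
\end{proof}

\begin{theorem}
  For all $m\ge n$ we have $p_{envy}(n,m)=\Theta(\min\{n,\sqrt{m}\})$. If $n\le m\le n^2/4$, then
  $$
    \frac{\lfloor\sqrt{m}\rfloor}{2}\le p_{envy}(n,m)\le\frac{\sqrt{m}}{2}+\frac{m}{2n}.
  $$
\end{theorem}
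\begin{proof}
  For the lower bounds use $p_{envy}(n,m)\ge 1$ and Lemma~\ref{lem_grid} with $d=\lfloor\min\{\sqrt{m},n/2\}\rfloor$. For $m\le n^2$ we use the
  upper bound of Theorem~\ref{thm_more}, which is at most $\sqrt{m}$. For $m>n^2$ we use $u(\mathcal{A}^\star)\le n$ and
  $u(\mathcal{A}^\star_f)\ge 1$, where the latter follows from (\ref{eq_ef}).
\end{proof}

\section{Conclusion}

For normalized additive utilities and $m\ge n$, the two elementary facts in (\ref{eq_ef}) suffice for an upper bound of the correct order on the
price of envy-freeness. The price is $\frac12\sqrt{m}+O(1)$ for $m=O(n)$ and $\left(\frac12+o(1)\right)\sqrt{m}$ for $m=o(n^2)$. This settles the
asymptotics for $m\in\Theta(n^\alpha)$ with $1\le\alpha<2$, which were asked for in \cite{kurz2014price}.

Two questions are left open by our bounds. Is the error term $m/n$ necessary when $m$ is much larger than $n$? What is the leading constant
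when $m$ is proportional to $n^2$?

\begin{thebibliography}{9}

\bibitem{aumann2015efficiency}
Y.~Aumann and Y.~Dombb, \emph{The efficiency of fair division with connected pieces}, ACM Transactions on Economics and Computation
\textbf{3} (2015), no.~4, Article 23.

\bibitem{bei2021price}
X.~Bei, X.~Lu, P.~Manurangsi, and W.~Suksompong, \emph{The price of fairness for indivisible goods}, Theory of Computing Systems
\textbf{65} (2021), 1069--1093, arXiv:1905.04910.

\bibitem{bertsimas2011price}
D.~Bertsimas, V.F. Farias, and N.~Trichakis, \emph{The price of fairness}, Operations Research \textbf{59} (2011), no.~1, 17--31.

\bibitem{cao2023tight}
Y.~Cao, Y.~Ding, and D.~Granot, \emph{Tight bounds for the price of fairness}, arXiv:2311.18339.

\bibitem{caragiannis2012efficiency}
I.~Caragiannis, C.~Kaklamanis, P.~Kanellopoulos, and M.~Kyropoulou, \emph{The efficiency of fair division}, Theory of Computing Systems
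\textbf{50} (2012), no.~4, 589--610.

\bibitem{kurz2014price}
S.~Kurz, \emph{The price of fairness for a small number of indivisible items}, arXiv:1406.5722 (2014).

\bibitem{suksompong2019fairly}
W.~Suksompong, \emph{Fairly allocating contiguous blocks of indivisible items}, Discrete Applied Mathematics \textbf{260} (2019), 227--236,
arXiv:1707.00345.

\end{thebibliography}

\end{document}
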